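# An Interior Proximal Method for Vector Optimization on Arbitrary Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior proximal method of Villacorta and Oliveira for convex vector optimization converges when its distance satisfies *convergence sensing conditions*. These fail for the von Neumann entropy on the semidefinite cone, and they exclude logarithmic barriers. We regularize with $\gamma_kd_1+d_2$, where $d_1$ keeps the iterates interior, $d_2$ may be Euclidean, and $\gamma_k\downarrow0$. No sensing condition is then needed on $d_1$, and the feasible set may be any closed convex set with nonempty interior. Assume the usual $C$-completeness, and that the regularization parameters satisfy $\sum1/\beta_k=\infty$. If $d_1$ has an induced distance that is finite up to the boundary, the iterates converge to a weakly efficient point, however slowly $\gamma_k$ decreases. If $d_1$ comes from a logarithmic barrier and the other parameters are constant, they do so whenever $\sum\gamma_k/k<\infty$; for every other nonincreasing sequence of weights, there is a planar problem on which they fail to converge. We also allow suitably summable errors, and we determine which scalarizations guarantee an efficient limit.

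**Keywords:** *Vector optimization, interior proximal methods, proximal distances, logarithmic barriers, efficient points.*

## 1 Introduction

Throughout, $C\subset\mathbb R^m$ is a pointed closed convex cone with nonempty interior, and $C^*$ is its dual cone. We write $y\preceq y'$ when $y'-y\in C$, and $y\prec y'$ when $y'-y\in\operatorname{int}(C)$. We consider the problem
$$(VOP)\qquad C-\min\{F(x):x\in\Omega\},$$
where $\Omega\subset\mathbb R^n$ is closed and convex with nonempty interior, and $F:\Omega\to\mathbb R^m$ is $C$-convex and positively lower semicontinuous.

Bonnel et al. (2005) carried the proximal point method over to vector problems. Villacorta and Oliveira (2011) made it an interior method by using the proximal distances of Auslender and Teboulle (2006). Their iterate $x^{k+1}$ is a weakly efficient point of
$$F(x)+\beta_kd(x,x^k)e_k\quad\text{on}\quad\Omega_k=\{x\in\Omega:F(x)\preceq F(x^k)\},\tag{1}$$
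where $\{\beta_k\}$ is positive and bounded and $e_k\in\operatorname{int}(C)$ has norm one. Their inexact version uses a double regularization $d=d_1+d_2$. Under $C$-completeness, their Theorems 4.1 and 5.1 give convergence to a weakly efficient point. For this, each distance must have an induced distance $H$ that is finite up to the boundary and satisfies the sensing conditions $(P_5)$ and $(P_6)$, recalled in Section 2.

The sensing conditions are restrictive. The classical one asks that $y^k\to y$ imply $H(y,y^k)\to0$. For a Legendre kernel that is continuous on a compact domain, Pauwels (2023) showed that this holds only on polytopes. Condition $(P_6)$ is a relaxation due to Kaplan and Tichatschke (2007), but it still fails for the von Neumann entropy (Example 2.1). Nor can the conditions simply be deleted. Bolte and Pauwels (2022) constructed a continuous Legendre kernel on a square whose Bregman iterates, for a linear objective, do not converge.

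Later results keep such conditions or restrict the data. Chen, Tang and Yang (2022) use sensing conditions for a vector Bregman gradient method. For scalar problems, Chen, Fan and So (2026) obtain convergence of the iterates with separable kernels under a Kurdyka–Łojasiewicz type property. De Marchi et al. (2026) treat logarithmic barriers and prove a tight $O(\log k/k)$ rate for scalar objective values.

We keep the scheme (1), but weight the two parts of the regularization differently:
$$\tilde d_k=\gamma_kd_1+d_2,\qquad\gamma_k\downarrow0.\tag{2}$$
Only $d_2$ has to satisfy the sensing conditions. It need not see the boundary of $\Omega$, so $d_2(x,y)=\frac12\|x-y\|^2$ is allowed. Put $\sigma_k=1+\sum_{i<k}1/\beta_i$. Assuming $C$-completeness and $\sigma_k\to\infty$, we prove the following.

(i) If $d_1$ has an induced distance that is finite up to the boundary, then $\{x^k\}$ converges to a weakly efficient point. No rate of decrease is required of $\gamma_k$.

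(ii) Let $d_1$ be the Bregman distance of a logarithmic barrier, and let $e_k$ stay away from the boundary of $C$. The same conclusion holds if
$$\sum_k\gamma_k\log(\sigma_{k+1}/\sigma_k)<\infty.\tag{3}$$
When $\sigma_{k+1}/\sigma_k$ is bounded and $e_k$ is constant, (3) is also necessary for convergence on all problems.

(iii) In both cases, let $z_k\in C^*$ scalarize the $k$th subproblem. The limit is efficient if
$$\sum_k\frac{\langle z_k,c\rangle}{\beta_k\langle z_k,e_k\rangle}=\infty\qquad\forall\,c\in C\setminus\{0\}.\tag{4}$$
No weaker condition on these parameters guarantees efficiency for all problems.

The convergence statements persist under the error conditions of Section 5. The theorems of Villacorta and Oliveira are recovered by taking $d_1=0$ (Remark 5.1). Even in that case, (iii) strengthens their conclusion and $\sigma_k\to\infty$ weakens their hypothesis on $\beta_k$. The removal of the sensing conditions does rely on the weights in (2), and we do not claim it for a constant weight.

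Decreasing families of distances appear in (Combettes and Vũ, 2013; Nguyen, 2016), where they preserve Fejér monotonicity. Here we use the amount lost each time $\gamma_k$ decreases: it forces the contribution of $d_1$ to vanish along a suitable subsequence. Vanishing barrier parameters are familiar from proximal interior point methods such as that of Chouzenoux et al. (2020), in which the barrier is added to the objective. For (ii) we adapt the scalar Lyapunov function of De Marchi et al. (2026). The vectors $z_k$ may change arbitrarily from step to step, and we control them by a volume estimate on $C$.

Section 2 collects the tools. Section 3 states the assumptions and a convergence criterion. Sections 4 and 5 treat the exact and inexact methods, and Section 6 proves the necessity statements.

## 2 Preliminaries

We write $I_X$ for the indicator function of a set $X$, $\partial_\varepsilon$ for the $\varepsilon$-subdifferential, and $\nabla_1d$ for the gradient of $d$ in its first variable. The following is a variant of a standard lemma (Polyak, 1987).

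**Lemma 2.1** *Let $\xi_k,b_k,\eta_k\ge0$ satisfy $\sum\eta_k<\infty$ and*
$$\xi_{k+1}+b_k\le\xi_k+\eta_k(1+\xi_k+\xi_{k+1}).$$
*Then $\{\xi_k\}$ converges and $\sum b_k<\infty$.*

**Proof.** Once $\eta_k\le1/2$, we have $1+\xi_{k+1}\le\frac{1+\eta_k}{1-\eta_k}(1+\xi_k)$, so $\{\xi_k\}$ is bounded. Hence $\zeta_k=\eta_k(1+\xi_k+\xi_{k+1})$ is summable. The nonnegative sequence $\xi_k+\sum_{i\ge k}\zeta_i$ decreases by at least $b_k$ at step $k$, which gives both claims. □

### 2.1 Proximal distances and barriers

Let $U\subset\mathbb R^n$ be nonempty, open and convex. The next two definitions follow (Auslender and Teboulle, 2006; Villacorta and Oliveira, 2011), keeping only the properties that we use.

**Definition 2.1** *The class $\mathcal P(\overline U)$ consists of the pairs $d:\mathbb R^n\times U\to[0,+\infty]$, $H:\overline U\times U\to[0,+\infty)$ such that:*

(a) *for each $y\in U$, the function $d(\cdot,y)$ is lsc and convex, is finite and differentiable on $U$, vanishes at $y$, and has $\operatorname{dom}\partial d(\cdot,y)=U$;*

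(b) *for all $u\in\overline U$ and $y,z\in U$,*
$$\langle\nabla_1d(z,y),u-z\rangle\le H(u,y)-H(u,z).\tag{5}$$

**Definition 2.2** *A pair $(d,H)\in\mathcal P(\overline U)$ belongs to $\mathcal F^*(\overline U)$ if all the functions $d(\cdot,y)$ and $H(u,\cdot)$ are level bounded and the following sensing conditions hold:*

$(P_5)$ *if $\{y^k\}\subset U$ is bounded, $y\in\overline U$ and $H(y,y^k)\to0$, then $y^k\to y$;*

$(P_6)$ *if $\{y^k\}\subset U$ converges to $y$, then either $H(y,y^k)\to0$, or $H(u,y^k)\to+\infty$ for every $u\in\overline U\setminus\{y\}$.*

The preprint of Villacorta and Oliveira prints the last alternative for $u\in U$, but their proof applies it to cluster points in $\overline U$. We state the form that is used.

**Example 2.1** The *Euclidean pair* $d=H=\frac12\|x-y\|^2$ belongs to $\mathcal F^*(\mathbb R^n)$, and $(0,0)\in\mathcal P(\mathbb R^n)$. If $h$ is a Legendre function with domain $\overline U$ and
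$$D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,$$
then $(D_h,D_h)\in\mathcal P(\overline U)$ by the three-point identity.

Take $h(X)=\operatorname{tr}(X\log X-X)$ on the $2\times2$ semidefinite cone. Let $Y_t$ have eigenvalues $1$ and $\exp(-1/\sin^2t)$, with eigenvectors $(\cos t,\sin t)$ and $(-\sin t,\cos t)$. As $t\to0$ we have $Y_t\to Y=\operatorname{diag}(1,0)$, while
$$D_h(Y,Y_t)=D_h(0,Y_t)=\operatorname{tr}Y_t\to1.$$
Thus $(P_6)$ fails, and it still fails after the Euclidean pair is added.

**Definition 2.3** *Let $\nu>0$. A **logarithmic barrier** of $U$ with parameter $\nu$ is a differentiable function $\phi:U\to\mathbb R$ that tends to $+\infty$ at every boundary point and for which $\exp(-\phi/\nu)$ is concave. We set $\phi=+\infty$ outside $U$.*

Such a function is convex, and $D_\phi$ satisfies Definition 2.1(a). Every $\nu$-self-concordant barrier is an example. Hence every $U$ has one: factor out its lines and use the universal barrier of Nesterov and Nemirovskii (1994). The next lemma is a variant of an estimate in (De Marchi et al., 2026; Lemma 3).

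**Lemma 2.2** *Let $\phi$ be as in Definition 2.3, and put*
$$G(u,y)=\nu+\langle\nabla\phi(y),y-u\rangle.$$
*Then $G\ge0$ on $\overline U\times U$. For $y,z\in U$ and $p=\langle\nabla\phi(y),z-y\rangle$,*
$$\langle\nabla\phi(z)-\nabla\phi(y),u-z\rangle=G(u,y)-G(u,z)+p.\tag{6}$$
*If $\gamma>0$ and $\theta,a,r\ge0$ satisfy $\gamma\langle\nabla\phi(z)-\nabla\phi(y),z-y\rangle\le\theta a+r$, then*
$$\gamma p\le\tfrac12a+\nu\gamma\log(1+\theta)+\sqrt{\nu\gamma r}.\tag{7}$$

**Proof.** Identity (6) follows by expansion. Put $t=(\phi(z)-\phi(y))/\nu$. The gradient inequalities for $\exp(-\phi/\nu)$ at $y$ and at $z$ read
$$p\le\nu(1-e^{-t}),\qquad\langle\nabla\phi(z),y-z\rangle\le\nu(1-e^t).$$
The first gives $p\le\nu$ and $p\le\nu t$. Since $z$ is arbitrary and $G$ is continuous in $u$, we obtain $G\ge0$. Adding the two inequalities gives
$$\langle\nabla\phi(z)-\nabla\phi(y),z-y\rangle\ge\nu(e^t+e^{-t}-2)\ge\nu t^2.$$
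Therefore
$$\gamma p\le\gamma\nu|t|\le\sqrt{\nu\gamma(\theta a+r)}\le\tfrac12a+\tfrac12\nu\gamma\theta+\sqrt{\nu\gamma r}.$$
If $\theta\le2$, then $\theta/2\le\log(1+\theta)$ and (7) follows. If $\theta>2$, then (7) follows from $p\le\nu$. □

### 2.2 Vector optimization and an estimate on cones

A map $F$ on a convex set is *$C$-convex* (resp. *positively lower semicontinuous*) if $\langle z,F(\cdot)\rangle$ is convex (resp. lsc) for all $z\in C^*$. A feasible point $\bar x$ is *weakly efficient* if no feasible $u$ has $F(u)\prec F(\bar x)$. It is *efficient* if every feasible $u$ with $F(u)\preceq F(\bar x)$ has $F(u)=F(\bar x)$.

**Theorem 2.1** [Luc, 1989] *The weakly efficient points of a $C$-convex map $F$ on a convex set are the points that minimize $\langle z,F(\cdot)\rangle$ on that set for some $z\in C^*\setminus\{0\}$.*

We also use that $\operatorname{int}(C^*)\ne\emptyset$ and that
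$$\langle z,c\rangle\ge\|z\|\operatorname{dist}(c,\mathbb R^m\setminus C)\qquad(z\in C^*,\ c\in C).\tag{8}$$

The next lemma is a conic analogue of the log-determinant potential argument of online learning. Its proof uses the characteristic function of a cone (Vinberg, 1963).

**Lemma 2.3** *Let $W_0\in\operatorname{int}(C^*)$, $v_k\in C^*$ and $W_{k+1}=W_k+v_k$. Let $1=\sigma_0\le\sigma_1\le\cdots$ satisfy $\sigma_kW_0-W_k\in C^*$, and put*
$$\theta_k=\max\{\langle v_k,c\rangle/\langle W_k,c\rangle:c\in C,\ \|c\|=1\}.$$
*Then every positive nonincreasing sequence $\{\gamma_k\}$ satisfies*
$$\sum_k\gamma_k\log(1+\theta_k)\le m\sum_k\gamma_k\log(\sigma_{k+1}/\sigma_k).$$

**Proof.** For $W\in\operatorname{int}(C^*)$ let $J(W)=\int_Ce^{-\langle W,c\rangle}dc\in(0,\infty)$. Fix $k$, let $\hat c$ attain $\theta_k$, and let $P$ be the orthogonal projection of $C$ onto $\hat c^\perp$. Since $C$ is a pointed closed convex cone, for each $\xi\in P$ the line $\xi+\mathbb R\hat c$ meets $C$ in a half-line $b(\xi)+\mathbb R_+\hat c$, with $b(\xi)\in C$. Fubini's theorem gives
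$$\langle W,\hat c\rangle J(W)=\int_Pe^{-\langle W,b(\xi)\rangle}d\xi,$$
where the right side is $1$ if $m=1$. The right side does not increase when $v_k$ is added to $W$. Hence $(1+\theta_k)J(W_{k+1})\le J(W_k)$.

We also have $J(W_K)\ge J(\sigma_KW_0)=\sigma_K^{-m}J(W_0)$. Thus, for every $K$,
$$\sum_{k<K}\log(1+\theta_k)\le m\log\sigma_K=m\sum_{k<K}\log(\sigma_{k+1}/\sigma_k).$$
Summation by parts against the nonincreasing weights $\gamma_k$ completes the proof. □

## 3 The problem

Let $F$ and $\Omega$ be as in the introduction. Write $S=\operatorname{int}(\Omega)$, $\tilde d_k=\gamma_kd_1+d_2$ and $\sigma_k=1+\sum_{i<k}1/\beta_i$.

**Assumption A**

**A1** $U_1$ and $U_2$ are open convex sets with $U_1\cap U_2=S$, and $(d_2,H_2)\in\mathcal F^*(\overline{U_2})$.

**A2** $\beta_k>0$ and $\sum1/\beta_k=\infty$; $e_k\in\operatorname{int}(C)$ and $\|e_k\|=1$; the weights $\gamma_k>0$ are nonincreasing and tend to $0$.

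**A3** One of the following cases holds.

- *Finite case:* $(d_1,H_1)\in\mathcal P(\overline{U_1})$. We put $G=H_1$.
- *Barrier case:* $d_1=D_\phi$ for a logarithmic barrier $\phi$ of $U_1$ with parameter $\nu$, condition (3) holds, and $\rho:=\inf_k\operatorname{dist}(e_k,\mathbb R^m\setminus C)>0$. We take $G$ from Lemma 2.2.

The main instance is $U_1=S$ and $U_2=\mathbb R^n$, with $(d_2,H_2)$ Euclidean. In either case, $G$ is finite and nonnegative on $\Omega\times S$.

**Assumption B** ($C$-completeness) Whenever $\{a_k\}\subset\Omega$ has $a_0=x^0$ and $F(a_{k+1})\preceq F(a_k)$ for all $k$, some $a\in\Omega$ satisfies $F(a)\preceq F(a_k)$ for all $k$.

We first check that the subproblems produce interior points.

**Proposition 3.1** *Let $x^k\in S$, $v\in C^*$ and $\psi=\langle v,F(\cdot)\rangle+I_{\Omega_k}$. Every minimizer $x$ of $\psi+\tilde d_k(\cdot,x^k)$ lies in $S$ and satisfies $-\nabla_1\tilde d_k(x,x^k)\in\partial\psi(x)$. A minimizer exists if $d_2$ is Euclidean, or if $\langle v,F(\cdot)\rangle$ is bounded below on $\Omega$.*

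**Proof.** The set $\Omega_k$ is an intersection of sublevel sets of the functions $\langle z,F(\cdot)\rangle$, $z\in C^*$, so it is closed and convex. Thus $\psi$ is proper, lsc and convex. It is finite at $x^k$, where both $d_i(\cdot,x^k)$ are continuous. The sum rule gives
$$0\in\partial\psi(x)+\gamma_k\partial d_1(\cdot,x^k)(x)+\partial d_2(\cdot,x^k)(x).$$
Hence $x\in U_1\cap U_2=S$, and the stated inclusion holds.

Under either additional hypothesis the lsc objective is level bounded; in the Euclidean case, use an affine minorant of $\psi$. So the minimum is attained. □

Consider a sequence $\{x^k\}\subset S$ with $F(x^{k+1})\preceq F(x^k)$, together with unit vectors $z_k\in C^*$. Put
$$E=\bigcap_k\Omega_k,\qquad v_k=\frac{z_k}{\beta_k\langle z_k,e_k\rangle}.$$
The sets $\Omega_k$ are closed and nested, so $E$ contains every cluster point of $\{x^k\}$. Assumption B implies $E\ne\emptyset$. For $u\in E$ define
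$$\begin{aligned}V_k(u)&=\gamma_kG(u,x^k)+H_2(u,x^k),\\ b_k(u)&=(\gamma_k-\gamma_{k+1})G(u,x^{k+1})+\langle v_k,F(x^{k+1})-F(u)\rangle.\end{aligned}$$
All four terms are nonnegative. The following criterion takes the place of sensing conditions on $d_1$.

**Proposition 3.2** *Let Assumption A hold and let $E\ne\emptyset$. Suppose that, for every $u\in E$, the sequence $\{V_k(u)\}$ converges and $\sum b_k(u)<\infty$. Then $\{x^k\}$ converges to a weakly efficient solution of VOP. If (4) holds, the limit is efficient.*

**Proof.** *Step 1: choice of a cluster point.* Since $H_2(u,x^k)\le V_k(u)$ and $H_2(u,\cdot)$ is level bounded, $\{x^k\}$ is bounded. Put $\mu_k=1-\gamma_{k+1}/\gamma_k\in[0,1)$. Since $\prod_{i<k}(1-\mu_i)=\gamma_k/\gamma_0\to0$, we have $\sum\mu_k=\infty$.

There is a point $\bar x$ such that
$$\sum_{k:\ \|x^{k+1}-\bar x\|<\epsilon}\mu_k=\infty\qquad\forall\,\epsilon>0.\tag{9}$$
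Otherwise, by compactness, finitely many balls with finite sums would cover the sequence, contradicting $\sum\mu_k=\infty$. The point $\bar x$ is a cluster point, so $\bar x\in E$.

*Step 2: the first distance disappears along a subsequence.* We have
$$\sum_k\mu_k\gamma_kG(\bar x,x^{k+1})\le\sum_kb_k(\bar x)<\infty.$$
So for each $\epsilon>0$, the sum of $\mu_k$ over the indices with $\gamma_kG(\bar x,x^{k+1})\ge\epsilon$ is finite. By (9), infinitely many $k$ satisfy both $\|x^{k+1}-\bar x\|<\epsilon$ and $\gamma_kG(\bar x,x^{k+1})<\epsilon$. As $\gamma_{k+1}\le\gamma_k$, there is a subsequence with
$$x^{k_j}\to\bar x,\qquad\gamma_{k_j}G(\bar x,x^{k_j})\to0.$$

*Step 3: convergence.* Apply $(P_6)$ for $H_2$ to this subsequence. If $H_2(\bar x,x^{k_j})\to0$, then $V_{k_j}(\bar x)\to0$. The whole sequence $V_k(\bar x)$ then tends to $0$, so $H_2(\bar x,x^k)\to0$, and $(P_5)$ gives $x^k\to\bar x$.

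Otherwise $H_2(u,x^{k_j})\to\infty$ for all $u\in\Omega\setminus\{\bar x\}$. Since $\{V_k(u)\}$ is bounded for $u\in E$, this forces $E=\{\bar x\}$, and again $x^k\to\bar x$.

*Step 4: efficiency.* Let $u\in\Omega$ be such that $c=F(\bar x)-F(u)\in C$. Then $u\in E$ and $c\preceq F(x^{k+1})-F(u)$, so
$$\sum_k\langle v_k,c\rangle\le\sum_kb_k(u)<\infty.$$
Since $\|v_k\|\ge1/\beta_k$, inequality (8) and A2 exclude $c\in\operatorname{int}(C)$. Under (4) we must have $c=0$. □

## 4 The exact method (EIPM)

Start from any $x^0\in S$. Given $x^k$, choose any
$$x^{k+1}\in C-\operatorname{argmin}_{\rm w}\{F(x)+\beta_k\tilde d_k(x,x^k)e_k:\ x\in\Omega_k,\ \tilde d_k(x,x^k)<\infty\},\tag{10}$$
where the right side is the set of weakly efficient points.

By Theorem 2.1, this means that $x^{k+1}$ minimizes $\langle v_k,F(\cdot)\rangle+\tilde d_k(\cdot,x^k)$ on $\Omega_k$ for some unit vector $z_k\in C^*$. By Proposition 3.1, any such point lies in $S$. One exists if $d_2$ is Euclidean, or if some $\langle z,F(\cdot)\rangle$ with $z\in C^*\setminus\{0\}$ is bounded below, as Villacorta and Oliveira assume. The same proposition gives
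$$\langle v_k,F(x^{k+1})-F(u)\rangle\le\langle\nabla_1\tilde d_k(x^{k+1},x^k),u-x^{k+1}\rangle+R_k(u)\qquad\forall\,u\in\Omega_k,\tag{11}$$
with $R_k=0$. We carry a remainder $R_k\ge0$ through the next proposition for use in Section 5.

In the barrier case, fix $W_0\in\operatorname{int}(C^*)$ with $\langle W_0,c\rangle\ge\|c\|/\rho$ on $C$. Define $W_k$ and $\theta_k$ as in Lemma 2.3. By (8) we have $\|v_k\|\le1/(\rho\beta_k)$. Hence $W_0/\beta_k-v_k\in C^*$, and so $\sigma_kW_0-W_k\in C^*$. Lemma 2.3 and (3) yield
$$\sum_k\gamma_k\log(1+\theta_k)<\infty,\tag{12}$$
whatever the vectors $z_k$ are. For $u\in E$ put
$$T_k(u)=\langle W_k,F(x^k)-F(u)\rangle\ge0,\qquad L_k(u)=V_k(u)+\tfrac12T_k(u).$$

**Proposition 4.1** *Let Assumption A hold. Let $\{x^k\}\subset S$ satisfy $x^{k+1}\in\Omega_k$ and (11) for all $k$, and let $u\in E$.*

(i) *In the finite case,*
$$V_{k+1}(u)+b_k(u)\le V_k(u)+R_k(u).\tag{13}$$

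(ii) *In the barrier case, $T_{k+1}(u)\le T_k(u)+b_k(u)$ and*
$$L_{k+1}(u)+\tfrac12b_k(u)\le L_k(u)+\nu\gamma_k\log(1+\theta_k)+R_k(u)+\sqrt{\nu\gamma_kR_k(x^k)}.\tag{14}$$

**Proof.** (i) Insert (5), for both pairs, into (11), and write
$$\gamma_kG(u,x^{k+1})=\gamma_{k+1}G(u,x^{k+1})+(\gamma_k-\gamma_{k+1})G(u,x^{k+1}).$$

(ii) Put $p_k=\langle\nabla\phi(x^k),x^{k+1}-x^k\rangle$. The same computation, with (6) in place of (5) for $d_1$, gives
$$V_{k+1}(u)+b_k(u)\le V_k(u)+\gamma_kp_k+R_k(u).\tag{15}$$
Let $a_k=\langle W_k,F(x^k)-F(x^{k+1})\rangle\ge0$. By convexity,
$$\langle\nabla_1d_2(x^{k+1},x^k),x^k-x^{k+1}\rangle\le-d_2(x^{k+1},x^k)\le0.$$
Therefore (11), tested at $x^k\in\Omega_k$, gives
$$\begin{aligned}\gamma_k\langle\nabla\phi(x^{k+1})-\nabla\phi(x^k),x^{k+1}-x^k\rangle&\le\langle v_k,F(x^k)-F(x^{k+1})\rangle+R_k(x^k)\\&\le\theta_ka_k+R_k(x^k).\end{aligned}$$
The last step uses $F(x^k)-F(x^{k+1})\in C$. By (7),
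$$\gamma_kp_k\le\tfrac12a_k+\nu\gamma_k\log(1+\theta_k)+\sqrt{\nu\gamma_kR_k(x^k)}.\tag{16}$$
Finally,
$$T_{k+1}(u)-T_k(u)=\langle v_k,F(x^{k+1})-F(u)\rangle-a_k\le b_k(u)-a_k.\tag{17}$$
This proves the first claim. Adding (15), (16) and one half of (17) proves (14). □

**Theorem 4.1** *Let Assumption A hold and let $\{x^k\}$ be generated by (EIPM). If $E\ne\emptyset$, in particular under Assumption B, then $\{x^k\}$ converges to a weakly efficient solution of VOP, and this solution is efficient if (4) holds. If $E=\emptyset$, then $\|x^k\|\to\infty$.*

**Proof.** The last assertion holds because every cluster point lies in $E$. For the others, fix $u\in E$. We verify the hypotheses of Proposition 3.2, with $R_k=0$.

In the finite case they follow at once from (13). In the barrier case, (12), (14) and Lemma 2.1 show that $\{L_k(u)\}$ converges and $\sum b_k(u)<\infty$. Since $T_{k+1}(u)\le T_k(u)+b_k(u)$, Lemma 2.1 shows that $\{T_k(u)\}$ converges too. Hence $V_k(u)=L_k(u)-\frac12T_k(u)$ converges. □

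**Remark 4.1** Bonnel et al. (2005) obtain an efficient limit for a particular instance of their Hilbert space method. Condition (4) allows every $z_k$ to lie on the boundary of $C^*$. For example, it holds when $C=\mathbb R^m_+$, $\{\beta_k\}$ is bounded, and $z_k$ runs cyclically through the coordinate vectors.

**Remark 4.2** Since the values $F(x^k)$ decrease, the limit $\bar x$ satisfies
$$\Big\langle\sum_{i<k}v_i,\ F(x^k)-F(\bar x)\Big\rangle\le\sum_ib_i(\bar x)<\infty.$$
For $C=\mathbb R_+$ this is the rate $O(1/\sigma_k)$. It holds in the barrier case as well, without the logarithmic factor found by De Marchi et al. (2026) for a fixed kernel.

## 5 The inexact method (IIPM)

Start from any $x^0\in S$. Given $x^k$, a unit vector $z_k\in C^*$ and $\varepsilon_k\ge0$, find $(x^{k+1},w^{k+1})\in S\times\mathbb R^n$ with
$$w^{k+1}\in\partial_{\varepsilon_k}\big(\langle z_k,F(\cdot)\rangle+I_{\Omega_k}\big)(x^{k+1})+\beta_k\langle z_k,e_k\rangle\nabla_1\tilde d_k(x^{k+1},x^k).\tag{18}$$
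By Proposition 3.1, a solution with $w^{k+1}=0$ exists if $d_2$ is Euclidean or $\langle z_k,F(\cdot)\rangle$ is bounded below. Put
$$\delta_k=\frac{\max\{\|w^{k+1}\|,\varepsilon_k\}}{\beta_k\langle z_k,e_k\rangle}.$$

**Assumption C**

**C1** $\sum\delta_k<\infty$. In the barrier case, also $\sum\sqrt{\gamma_k\delta_k}<\infty$.

**C2** For each $u\in\Omega$ there is $\kappa>0$ such that $\|u-y\|\le\kappa(1+H_2(u,y))$ for all $y\in S$.

In the finite case these are the error conditions of Villacorta and Oliveira. Condition C2 goes back to Kaplan and Tichatschke (2004), and it holds for the Euclidean pair.

**Proposition 5.1** *Let Assumptions A and C hold, let $\{x^k\}$ be generated by (IIPM), and let $u\in E$. Then $\{V_k(u)\}$ converges and $\sum b_k(u)<\infty$.*

**Proof.** The $\varepsilon_k$-subdifferential in (18) is nonempty, so $x^{k+1}\in\Omega_k$. Its defining inequality, divided by $\beta_k\langle z_k,e_k\rangle$, gives (11) with
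$$R_k(x)=\delta_k(1+\|x-x^{k+1}\|).$$
Let $\xi_k=V_k(u)$ in the finite case and $\xi_k=L_k(u)$ in the barrier case. By C2, $\|u-x^k\|\le\kappa(1+\xi_k)$. Hence $R_k(u)$ and $R_k(x^k)$ are both at most $\delta_kN_k$, where
$$N_k=(1+2\kappa)(1+\xi_k+\xi_{k+1})\ge1.$$

In the finite case, apply Lemma 2.1 to (13) with $\eta_k=(1+2\kappa)\delta_k$.

In the barrier case, use $\sqrt{N_k}\le N_k$ and apply Lemma 2.1 to (14) with
$$\eta_k=\nu\gamma_k\log(1+\theta_k)+(1+2\kappa)\big(\delta_k+\sqrt{\nu\gamma_k\delta_k}\big).$$
This is summable by (12) and C1. Thus $\{L_k(u)\}$ converges and $\sum b_k(u)<\infty$. As in the proof of Theorem 4.1, $\{T_k(u)\}$ converges, and therefore so does $\{V_k(u)\}$. □

**Theorem 5.1** *Let Assumptions A and C hold and let $\{x^k\}$ be generated by (IIPM). If $E\ne\emptyset$, in particular under Assumption B, then $\{x^k\}$ converges to a weakly efficient solution of VOP, and this solution is efficient if (4) holds. If $E=\emptyset$, then $\|x^k\|\to\infty$.*

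**Proof.** If $E\ne\emptyset$, combine Propositions 5.1 and 3.2. If $E=\emptyset$, the sequence has no cluster point. □

**Remark 5.1** Take $U_1=\mathbb R^n$, $d_1=H_1=0$ and $U_2=S$, so that the weights play no role. Theorem 4.1 then contains Theorem 4.1 of Villacorta and Oliveira. Their Theorem 5.1 follows from ours by taking their double regularization as our $d_2$. Indeed, $\mathcal F^*(\Omega)$ is closed under sums, and C2 passes from a summand to the sum.

## 6 Sharpness of the parameter conditions

The iteration (10) makes sense for arbitrary positive weights. We now show that it can fail to converge when the weight of a barrier decreases too slowly or stays constant.

**Theorem 6.1** *Let $\Omega=\mathbb R\times\mathbb R_+$, $\phi(s,y)=-\log y$ and $d_1=D_\phi$. Let $d_2$ be Euclidean and let $e_k=e$ be constant. Suppose that $\beta_k>0$, that $\{\gamma_k\}$ is positive and nonincreasing, and that*
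$$\sum_k\frac{\gamma_k}{\beta_k\sigma_{k+1}}=\infty.\tag{19}$$
*Then there is a convex Lipschitz function $f:\mathbb R^2\to\mathbb R$, attaining its minimum on $\Omega$, such that the (EIPM) sequence for $F=fe$ from $x^0=(0,1)$ is bounded and does not converge. This map $F$ satisfies Assumption B.*

**Proof.** Write $\lambda_k=1/\beta_k$ and $x^k=(s_k,y_k)$. By (19), $\sum\lambda_k=\infty$. For $F=fe$ with $f$ convex, $x^{k+1}$ is the unique minimizer over $y>0$ of
$$\lambda_kf(s,y)+\gamma_k\Big(\frac y{y_k}-\log y\Big)+\frac12(s-s_k)^2+\frac12(y-y_k)^2.\tag{20}$$
The constraint $\Omega_k$ can be omitted, because comparison with $x^k$ shows that this minimizer satisfies it. We build $f$ by a gliding hump argument.

*Step 1: a class of objectives.* Define
$$q(s,y)=\max_{0\le t\le1}\big\{2ty-t^2(2+\min\{s,1\})\big\}.$$
This function is convex, nonnegative and $3$-Lipschitz. It is nondecreasing in $y$, nonincreasing in $s$, and independent of $s$ for $s\ge1$. On $Q=[-1,1]\times[0,1]$ we have, for $\eta\ge0$,
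$$q(\pm s,y-\eta)=\frac{\max\{y-\eta,0\}^2}{2\pm s}\le1.\tag{21}$$

Let $\mathcal K$ be the class of sums $\sum_j\alpha_jq(\pm s,y-\eta_j)$, with arbitrary signs, $\alpha_j,\eta_j\ge0$ and $\sum\alpha_j<\infty$. Each $f\in\mathcal K$ is convex, Lipschitz and nonnegative, and vanishes at the origin. In particular, $fe$ satisfies Assumption B.

Each $f\in\mathcal K$ is nondecreasing in $y$, and does not increase when $s$ is replaced by its projection onto $[-1,1]$. By induction and uniqueness in (20),
$$|s_k|\le1,\qquad0<y_{k+1}\le y_k\le1.$$

*Step 2: for fixed $k$, the iterate $x^k$ depends continuously on $f\in\mathcal K$ in the supremum norm $\|\cdot\|_Q$.* Two objectives of the form (20) are $1$-strongly convex and have their minimizers in $Q$. If they differ by at most $\epsilon$ on $Q\cap\{y>0\}$, their minimizers are at distance at most $\sqrt{2\epsilon}$. The logarithms cancel in the difference. The remaining terms depend continuously, uniformly on $Q$, on $f$, $s_k$ and $y_k>0$. The claim follows by induction on $k$.

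*Step 3: an arbitrarily small term moves the iterates across $Q$.* Let
$$f=g+\alpha q(\pm s,y),\qquad\alpha>0,$$
where $g\in\mathcal K$ is a finite sum with all $\eta_j>0$. We claim that $\pm s_k=1$ for all large $k$. By symmetry we may take the sign $+$.

Optimality in $y$ in (20) says that
$$\zeta_k:=\gamma_k\Big(\frac1{y_{k+1}}-\frac1{y_k}\Big)+y_k-y_{k+1}$$
is a subgradient of $\lambda_kf(s_{k+1},\cdot)$ at $y_{k+1}$. It is at least the left derivative, so (21) gives $\zeta_k\ge2\alpha\lambda_ky_{k+1}/3$. If $\inf y_k=\bar y>0$, then $\sum\zeta_k\le\gamma_0/\bar y+1$, which contradicts $\sum\lambda_k=\infty$. Thus $y_k\to0$.

Choose $N$ such that $y_N$ is smaller than $1$ and than every shift $\eta_j$ occurring in $g$. For $k\ge N$, the function $g$ vanishes for $|s|\le1$ and $y$ near $y_{k+1}$. Hence
$$\zeta_k=\frac{2\alpha\lambda_ky_{k+1}}{2+s_{k+1}}\le2\alpha\lambda_ky_{k+1},$$
and therefore
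$$\frac1{y_{k+1}^2}-\frac1{y_k^2}\le\frac2{y_{k+1}}\Big(\frac1{y_{k+1}}-\frac1{y_k}\Big)\le\frac{4\alpha\lambda_k}{\gamma_k}.$$
Summing from $N$ to $k$ and using the monotonicity of the weights gives
$$y_{k+1}^{-2}\le(\gamma_0y_N^{-2}+4\alpha)\,\sigma_{k+1}/\gamma_k.$$
By (19), $\sum\lambda_ky_{k+1}^2=\infty$.

For $k\ge N$, the point $s_{k+1}$ minimizes $\alpha\lambda_ky_{k+1}^2/(2+s)+\frac12(s-s_k)^2$ on $[-1,1]$. Unless $s_{k+1}=1$, the derivative at $s_{k+1}$ is nonnegative. Consequently
$$s_{k+1}\ge\min\{1,\ s_k+\alpha\lambda_ky_{k+1}^2/9\},$$
which proves the claim.

*Step 4: construction.* Put $f_{-1}=0$, $r_{-1}=1$ and $k_{-1}=0$. Suppose that $f_{j-1}$ is a finite sum with positive shifts, and set $\alpha_j=r_{j-1}/2$. By Step 3 there is $k_j>k_{j-1}$ such that the iterates for $f_{j-1}+\alpha_jq((-1)^js,y)$ satisfy $(-1)^js_{k_j}=1$.

By Step 2 we can choose $\eta_j>0$, and then $r_j\in(0,r_{j-1}/2]$, with the following property. Setting
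$$f_j=f_{j-1}+\alpha_jq((-1)^js,y-\eta_j),$$
every $f\in\mathcal K$ with $\|f-f_j\|_Q\le r_j$ has iterates satisfying $(-1)^js_{k_j}>1/2$.

The limit $f=\lim f_j$ belongs to $\mathcal K$. By (21),
$$\|f-f_j\|_Q\le\sum_{i>j}\alpha_i\le r_j\qquad\text{for all }j.$$
Its iterates therefore satisfy $(-1)^js_{k_j}>1/2$ for all $j$, and they do not converge. □

**Corollary 6.1** *Let $e_k$ be constant, let $\sum1/\beta_k=\infty$ and $\sup_k\sigma_{k+1}/\sigma_k<\infty$, and let $\{\gamma_k\}$ be positive and nonincreasing. Take $d_2$ Euclidean and $d_1=D_\phi$. Then (EIPM) converges for every problem satisfying Assumption B and every logarithmic barrier $\phi$ of $S$ if and only if (3) holds.*

**Proof.** Since $\sigma_k\to\infty$, condition (3) implies $\gamma_k\to0$. So Theorem 4.1 gives sufficiency. With $M=\sup_k\sigma_{k+1}/\sigma_k$, we have
$$\log\frac{\sigma_{k+1}}{\sigma_k}\le\frac1{\beta_k\sigma_k}\le\frac M{\beta_k\sigma_{k+1}}.$$
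Thus the failure of (3) implies (19), and Theorem 6.1 applies. □

For constant $\beta_k$, condition (3) reads $\sum\gamma_k/k<\infty$. Among the weights $\gamma_k=(\log(k+2))^{-p}$ with $p\ge0$, exactly those with $p>1$ guarantee convergence.

**Remark 6.1** Condition (4) is sharp as well. Fix $\beta_k$, $e_k$ and $z_k$, and suppose that $\tau=\sum\langle v_k,c\rangle<\infty$ for some $c\in C\setminus\{0\}$. Take $\Omega=\mathbb R$, $d_1=0$, $d_2$ Euclidean, $F(x)=|x|c$ and $x^0=\tau+1$. Assumption B holds, and the exact iterates with these scalarizations are
$$x^{k+1}=x^k-\langle v_k,c\rangle.$$
They converge to $1$, which is not efficient.

If $e_k=e$ is constant and $\sum1/\beta_k<\infty$, the same example with $c=e$ has a limit that is not even weakly efficient. So the condition on $\beta_k$ in A2 cannot be weakened.
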